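# The Support of an Assembly of Neurons at Vanishing Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

A stimulus of $k$ neurons fires repeatedly into a brain area with $n$ neurons, random connectivity $p$, cap size $k$ and Hebbian plasticity $\beta$. The neurons that ever respond form the *support* of the resulting assembly. Papadimitriou and Vempala bounded the support by $O(k)$ for plasticity above a threshold of order $\beta_*=\sqrt{2(1-p)\ln(n/k)/(kp)}$. We study plasticity below this threshold, where their low plasticity bound exceeds $n$.

Assume $k\le n^{1-\Omega(1)}$, $p\le1/2$ and $kp\gg\ln n$, and let $\beta=\beta_*(k/n)^\gamma$ with $\gamma>0$ fixed. For $\gamma<1$ we prove that, with high probability, the support has size at most $n(k/n)^{(1-\sqrt\gamma)^2/2-o(1)}$. For dense areas, those with $kp\ge(n/k)^{40}$, we find the exact exponent of the support for every $\gamma$. There are then two further phase transitions. Up to $\gamma=2\sqrt2-5/2$ the support has size $k(n/k)^{3-2\sqrt2+\gamma+o(1)}$. It then grows more slowly, and remains $o(n)$ for all $\gamma<2\sqrt2-1$. For $\gamma>2\sqrt2-1$, and for $\beta=0$, almost every neuron of a dense area fires.

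## 1 Introduction

A brain area can hold many memories only if each of them claims a small share of its cells. Recurrent synapses work against this, since the cells that respond to a stimulus excite other cells, which displace them and excite still others. Plasticity restrains the spread by favoring cells that have already fired. We ask how little plasticity suffices, and how many cells are recruited before it takes effect.

**Projection.** We use the model of Papadimitriou and Vempala [13]. In every round a fixed stimulus fires, the $k$ neurons of the area with the largest input respond, and the synapses that drove them are multiplied by $1+\beta$. The responding sets $A_1,A_2,\dots$ are called *caps*, and their union $A^*$ is the support. Throughout, $n\to\infty$ and

$$k\le n^{1-\alpha}\ \text{ for a fixed }\alpha>0,\qquad p\le \tfrac12,\qquad kp/\ln n\to\infty. \tag{1}$$

The last condition makes the relevant tails of the synaptic inputs approximately Gaussian, which is how they are treated in [13]. Put

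$$R=\frac nk,\qquad \beta_*=\sqrt{\frac{2(1-p)\ln R}{kp}},\qquad \theta=(\sqrt2-1)^2\approx0.172 .$$

Theorem 4 of [13] bounds the support by $k/(1-e^{-(\beta/\beta_0)^2})$ when $\beta\ge\beta_0$. Under (1), $\beta_0=\Theta(\beta_*)=o(1)$. For lower plasticity and $k\ge\sqrt n$, Theorem 5 of [13] gives $\mathsf E|A^*|\le kR^{1/(4\beta)}$, and $\mathsf E|A^*|\le kR^{\sqrt R/2}$ when $\beta=0$. These bounds exceed $n$ once $\beta<1/4$ and $R>4$, so they leave open what happens below $\beta_0$.

**Results.** Our first result needs only (1), and so covers the customary choice $k=\sqrt n$. If $\beta\ge\beta_*R^{-\gamma}$ with $0\le\gamma<1$, then with high probability

$$|A^*|\le nR^{-(1-\sqrt\gamma)^2/2+o(1)}$$

(Theorem 5). Thus plasticity polynomially smaller than $\beta_0$ still confines the assembly to a vanishing fraction of the area.

Our main result (Theorem 9) gives matching upper and lower bounds under the additional assumption $kp\ge R^{40}$. We call such areas *dense*; an example is $k=n^{0.99}$, $p=n^{-1/2}$. In a dense area with $\beta=\beta_*R^{-\gamma}$, the following holds with high probability.

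| Plasticity | Size of the support |
|---|---|
| $0<\gamma\le\frac12-\theta\approx0.33$ | $k\,R^{\theta+\gamma+o(1)}$ |
| $\frac12-\theta\le\gamma\le2-\theta\approx1.83$ | $n\,R^{-(\sqrt2-\sqrt{\theta+\gamma})^2+o(1)}$ |
| $\gamma>2-\theta$, or $\beta=0$ | $(1-o(1))\,n$ |

We have not optimized the exponent 40, but our proof of this law does not reach $k=\sqrt n$.

**Where the exponents come from.** Here is a heuristic. Measure inputs in units in which the first cap has threshold 1. Later caps have threshold about $\sqrt2$, so a typical member of the first cap wins a fraction $R^{-\theta}$ of the rounds. It needs about $R^\gamma$ wins before plasticity secures its place. The caps therefore wander for about $R^{\theta+\gamma}$ rounds. During the first $R^{1/2}$ rounds most winners are new, and after that most have won before. After about $R^2$ rounds even a neuron with average input from the stimulus has had its turn.

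**The proofs.** The process can run long enough to use the same synapses many times, so its inputs cannot be treated as fresh. We show that in a dense area the inputs, computed with the original weights, are nevertheless distributed across the population like those of a Gaussian *test neuron* that observes the caps without affecting them. For the lower bound, this lets us prove inductively that the caps stay nearly disjoint. For the upper bound we need no information on their overlaps. While the threshold is low, only $O(k)$ neurons can win often. An inequality valid for every Gaussian correlation structure converts this into a bound on the number that win even once.

### Related work

Convergence of projection at high plasticity was proved by Legenstein, Maass, Papadimitriou and Vempala [9]. The closest work to ours is [13]. We take from it the comparison between the first and later thresholds, and the exponent $\theta$ appears there in estimating the overlap of the first two caps. The model was developed further in [14]. Dabagia, Papadimitriou and Vempala extended the high plasticity bound to random stimuli [3]. They also analyzed small plasticity for sequences of nearly disjoint stimuli [4], which is a different process. Reid and Vempala [15] studied caps on geometric graphs without plasticity.

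Replacing recurrent input by a Gaussian process is the idea of dynamical mean-field theory [18]. For Gaussian matrices it can be justified by conditioning on the past [1, 2], and Li and Wei [10] reach polynomially many iterations for particular message passing algorithms. The general results of Han [6] and Reeves [16] require regular update rules, and their error bounds grow at least exponentially with the number of rounds. Our comparison concerns the realized caps and does not predict their overlaps. Its ingredients are standard: the rectangle property of communication protocols, Marton's coupling [12], the contraction principle [8], and Lindeberg's replacement method [11]. Deleting one neuron to gain independence, as in Section 3, is the usual cavity argument.

## 2 Model

Let $S$ be the stimulus, with $|S|=k$, and $V$ the area, with $|V|=n$. Each neuron $i\in V$ has a *row* $g_i\in\{0,1\}^{S\cup V}$ listing its incoming synapses. The rows are independent with law $\pi$, under which the coordinates are independent Bernoulli($p$) variables. Our arguments apply whether or not the diagonal coordinate counts as a synapse. All weights start at 1.

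Set $A_0=\emptyset$. In round $t\ge1$, the synaptic input $SI_i(t)$ is the total weight of the synapses from $S\cup A_{t-1}$ to $i$. The $k$ neurons with the largest inputs fire and form $A_t$. Ties are broken by orderings of $V$ chosen independently of the graph, on which we condition. Following Hebb's rule [7], every synapse from $S\cup A_{t-1}$ to $A_t$ is then multiplied by $1+\beta$.

Write $A_{\le t}=A_1\cup\dots\cup A_t$, and call a member of $A_t\setminus A_{\le t-1}$ a *first-timer*. WHP means with probability $1-o(1)$. All $o(1)$ terms are deterministic and uniform over neurons and rounds, and $n$ is taken sufficiently large.

**Units.** Let $L=\ln R=\Theta(\ln n)$, $\lambda=\sqrt{2L}$ and $\Delta=\lambda\sqrt{kp(1-p)}$, so that $\beta_*=\Delta/(kp)$. For a row $g$ and a vector $v$, define

$$z(g,v)=\frac1\Delta\sum_j (g(j)-p)\,v(j).$$

Put $u_i=z(g_i,1_S)$ and $z_i(A)=z(g_i,1_{S\cup A})$. For $t\ge2$ let $z_i(t)=z_i(A_{t-1})$, the normalized input computed with the original weights. It is convenient to set $z_i(1)=\sqrt2\,u_i$.

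We also use the slowly growing parameter $w=\min\{L,kp/L\}^{1/4}$. It satisfies $w\to\infty$, $w=R^{o(1)}$, $w\beta_*\to0$ and $\Delta\ge Lw^2$.

**Tails.** By Bernstein's inequality, a sum of independent centered variables, bounded by 1 and of total variance at most $s^2$, is at least $x>0$ with probability at most $\exp(-x^2/(2s^2+x))$. Combined with the standard moderate deviation lower bound for the binomial distribution (from Stirling's formula, see [5]), this gives

$$\pi\big(z(g,1_W)\ge a\big)=R^{-a^2/m+o(1)}\qquad(|W|=mk,\ m\in\{1,2\}), \tag{2}$$

uniformly for bounded $a\ge0$. A Gaussian $N(0,m/\lambda^2)$ obeys the same estimate, and its tail is at most $R^{-a^2/m}$ for every $m>0$ and $a\ge0$. Bernstein's inequality also gives, for every fixed $k$-set $A\subseteq V$,

$$\Pr(|z_i(A)|>w)\le R^{-w^2/3}. \tag{3}$$

Suppose $U$ and $M$ are independent and $\Pr(U\ge u)\le R^{-u^2+o(1)}$ uniformly on $[0,1]$. Splitting the range of $U$ into $U\le0$, $U\ge1$ and $\lceil\lambda\rceil$ equal intervals in between, we get

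$$\Pr(U+M\ge c)\le R^{o(1)}\Big(R^{-1}+\sup_{0\le u\le1}R^{-u^2}\Pr(M\ge c-u)\Big). \tag{4}$$

Our exponents are values of the continuous, nonincreasing function

$$\rho(\tau)=\min_{0\le u\le1}\Big\{u^2+\big((\sqrt2-u)^2-\tau\big)_+\Big\}=\begin{cases}1-\tau,&0\le\tau\le\frac12,\\ (\sqrt2-\sqrt\tau)^2,&\frac12\le\tau\le2,\\ 0,&\tau\ge2.\end{cases} \tag{5}$$

The minimizers in the three cases are $1/\sqrt2$, $\sqrt2-\sqrt\tau$ and $0$.

▶ **Lemma 1** (Typical graphs). *WHP the following hold.*

1. *Every neuron has at least $kp/2$ synapses from $S$.*
2. *At least $k$ neurons have $z_i(1)\ge\sqrt2-o(1)$. For every $k$-set $A\subseteq V$, at least $k$ neurons have $z_i(A)\ge\sqrt2-o(1)$.*
3. *For every $k$-set $A\subseteq V$, at most $k/w$ neurons have $|z_i(A)|>w$.*

**Proof.** Part 1 fails with probability at most $ne^{-kp/8}$.

For part 2, fix $\epsilon\in(0,1/2)$. By (2), in each of the at most $n^k+1$ cases, the number of neurons reaching $\sqrt2-\epsilon$ is binomial with mean at least $kR^\epsilon$. It falls below $k$ with probability at most $e^{-kR^\epsilon/8}$. Take a union bound and let $\epsilon\to0$ slowly.

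By (3) and a union bound over $A$ and over sets of $\lceil k/w\rceil$ neurons, part 3 fails with probability at most $n^{2k}R^{-kw/3}=o(1)$. ◀

Our deterministic arguments take place on this event. We never condition on it when computing probabilities.

For $t\ge2$, let $X_i(t)=(SI_i(t)-2kp)/\Delta$, and let the *threshold* $C_t$ be the $k$th largest of these numbers. If $i$ fired $N_i(t)$ times before round $t$, define its *bonus* as

$$e_i(t)=\frac{(1+\beta)^{N_i(t)}-1}{\beta_*}\ \ge\ \frac{\beta}{\beta_*}N_i(t).$$

Every weight into $i$ lies between 1 and $(1+\beta)^{N_i(t)}$, and those from $S$ equal the upper value. With Lemma 1(1), this gives

$$z_i(t)+\tfrac12e_i(t)-\tfrac1\Delta\ \le\ X_i(t)\ \le\ z_i(t)+\big(2+\beta_*z_i(t)\big)e_i(t). \tag{6}$$

The term $1/\Delta$ allows for the diagonal coordinate.

▶ **Lemma 2** (Thresholds). *On the event of Lemma 1, for every $t\ge2$:*

1. *$C_t\ge\sqrt2-o(1)$. Every first-timer has $z_i(t)\ge C_t$, and every neuron with $z_i(t)>C_t+1/\Delta$ fires.*
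2. *If $C_t\le w$, then at most $k+k/w$ neurons have $e_i(t)\ge5w$.*

**Proof.** Part 1 follows from (6) and Lemma 1(2). For part 2, a neuron with $e_i(t)\ge5w$ and $|z_i(t)|\le w$ has $X_i(t)>w$, so it fires. There are at most $k$ of these, and Lemma 1(3) bounds the rest. ◀

## 3 A General Bound on the Support

In this section we assume only (1). Let $A^i_t$ be the caps of the process in which neuron $i$ is barred from firing. They are independent of $g_i$, and they equal the true caps in all rounds before $i$ first fires.

▶ **Lemma 3** (Early rounds). *Fix $\tau>0$ and let $T=\lceil R^\tau\rceil$. WHP $|A_{\le T}|\le nR^{-\rho(\tau)+o(1)}$.*

**Proof.** Let $M=\max_{2\le t\le T}z(g_i,1_{A^i_{t-1}})$, which is independent of $u_i$. If $i\in A_{\le T}\setminus A_1$, Lemma 2 gives $u_i+M\ge c$ for a deterministic $c=\sqrt2-o(1)$. By (2), for $0\le u\le1$,

$$\Pr(M\ge c-u)\le\min\{1,\ R^{\tau-(\sqrt2-u)^2+o(1)}\}.$$

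Hence $\Pr(u_i+M\ge c)\le R^{-\rho(\tau)+o(1)}$ by (4) and (5). Apply Markov's inequality, and note that $|A_1|=n/R\le nR^{-\rho(\tau)}$. ◀

The next lemma says that once most spikes come from frequent winners, few neurons remain to be recruited.

▶ **Lemma 4** (Late rounds). *Let $\beta\ge\beta_*R^{-\gamma}$ for a fixed $\gamma\ge0$, and let $T=T(n)\ge1$ be deterministic. WHP the following implication holds:*

$$|A_{\le T}|\le \frac{kT}{41w^2R^{\gamma}}\quad\Longrightarrow\quad |A^*|\le|A_{\le T}|+kR^{o(1)}.$$

**Proof.** We first show that recruitment stops after polynomially many rounds. Let $N'=\lceil3k/\beta\rceil=n^{O(1)}$. After $nN'$ rounds, at least $k$ neurons have fired $N'$ times. Otherwise each of these rounds would contain a spike of a neuron with fewer than $N'$ spikes in them, and there are fewer than $nN'$ such spikes. These $k$ neurons have input at least $3k$ from then on, while a neuron that has never fired has input at most $2k$. So there are no first-timers after round $nN'$.

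Now assume the premise. Let $F$ be the set of neurons with at least $\lceil40wR^\gamma\rceil$ spikes in the first $T$ rounds. The other neurons account for at most $kT/w$ of the $kT$ spikes, so $|F|\ge k-k/w$. After round $T$, each member of $F$ has bonus at least $40w$.

We claim that

$$t>T+1\ \text{ and }\ C_t\le w\quad\Longrightarrow\quad|A_{t-1}\setminus A_{T+1}|\le5k/w. \tag{7}$$

Let $D=\{i:e_i(t)\ge5w\}$. Then $F\subseteq D$, and $|D|\le k+k/w$ by Lemma 2. Consider a round $s$ with $T<s\le t$, and call $i$ *ordinary* if $|z_i(s)|\le w$. All but $k/w$ neurons are ordinary.

By (6), ordinary neurons outside $D$ have $X_i(s)\le16w$, and ordinary members of $F$ have $X_i(s)>16w$. So either all ordinary members of $F$ fire in round $s$, or no ordinary neuron outside $D$ does. In both cases $|A_s\cap D|\ge k-2k/w$. Applying this to $s=T+1$ and $s=t-1$, and using the bound on $|D|$, proves (7).

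By (7) and Lemma 2, a neuron $i$ that first fires after round $T+1$ satisfies one of the following.

- For some $t\le nN'$, we have $z_i(A^i_{t-1})>w$.
- For some $t\le nN'$, we have $|A^i_{t-1}\setminus A^i_{T+1}|\le5k/w$ and $z_i(A^i_{t-1})-z_i(A^i_{T+1})\ge w^{-1/4}$.
- $z_i(A^i_{T+1})\ge\sqrt2-o(1)$.

Condition on the rows other than $g_i$. For a given $t$, the first event has probability at most $R^{-w^2/3}$. In the second, $\Delta$ times the difference is a sum of at most $10k/w$ independent centered terms, each of variance $p(1-p)$. Bernstein's inequality bounds its probability by $R^{-\sqrt w/11}$. Both bounds remain $n^{-\omega(1)}$ after summing over $t$. The third event has probability $R^{-1+o(1)}$ by (2).

By Markov's inequality, WHP at most $kR^{o(1)}$ neurons satisfy any of the three. Round $T+1$ adds at most $k$ more. ◀

▶ **Theorem 5** (General bound). *Assume (1), and let $\beta\ge\beta_*R^{-\gamma}$ for a fixed $\gamma\in[0,1)$. Then WHP*

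$$|A^*|\le nR^{-(1-\sqrt\gamma)^2/2+o(1)}.$$

**Proof.** Let $\tau_0=(1+\sqrt\gamma)^2/2$ and fix $\tau\in(\tau_0,2)$. By (5),

$$1-\rho(\tau)=\tau-(\sqrt{2\tau}-1)^2<\tau-\gamma .$$

So by Lemma 3, the premise of Lemma 4 holds WHP for $T=\lceil R^\tau\rceil$, and $|A^*|\le nR^{-\rho(\tau)+o(1)}$. Let $\tau$ decrease to $\tau_0$, where $\rho(\tau_0)=(1-\sqrt\gamma)^2/2$. ◀

## 4 A Gaussian Test Neuron

In this section and the next we also assume $kp\ge R^{40}$, and we set

$$T=\lfloor R^3\rfloor,\qquad\delta=L^{-1/4},\qquad\kappa=\delta/4.$$

**What the past reveals.** Let $\mathcal F_t$ be generated by all inputs $SI_i(s)$ with $s\le t$. It determines $A_1,\dots,A_t$. Given $\mathcal F_{t-1}$, the input $SI_i(t)$ is a known linear function of $g_i$ alone. By induction, every atom of $\mathcal F_t$ is a product $\prod_iE_i$ of sets of rows. Given $\mathcal F_t$, the rows are therefore independent, with laws $\nu_i^t=\pi(\cdot\mid E_i)$. Also, given $\mathcal F_{t-1}$, the random measures $\nu_i^t$ are independent and have means $\nu_i^{t-1}$.

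Each $SI_i(s)$ has the form $\sum_{r=0}^{s-1}n_r(1+\beta)^r$ with integers $0\le n_r\le2k$. So for $t\le T$, the field $\mathcal F_t$ has at most $e^{nB}$ atoms, where $B=T^2\ln(2k+1)$. Since $\sum_i\mathrm{KL}(\nu_i^t\|\pi)=-\ln\prod_i\pi(E_i)$, the expectation of this sum is the entropy of $\mathcal F_t$. Hence

$$\mathsf E\sum_i\mathrm{KL}(\nu^t_i\|\pi)\le nB. \tag{8}$$

Let $\chi(x)=\min\{1,\max\{0,x\}\}$, and let $\Psi$ be the class of all functions

$$\psi(g)=\chi\Big(1-N+\sum_{l=1}^m\chi\Big(\frac{z(g,y_l)-c}{\kappa}\Big)\Big),$$

with integers $1\le N\le m\le T$, a level $|c|\le6$, and vectors $y_l$ with $\|y_l\|^2=2k$. If $Q$ is the $N$th largest of the numbers $z(g,y_l)$, then

$$1[Q\ge c+\kappa]\le\psi(g)\le1[Q>c]. \tag{9}$$

We write $\nu(\psi)$ for the mean of $\psi$ under $\nu$.

▶ **Lemma 6.** *WHP $\ \sup_{\psi\in\Psi}\big|\frac1n\sum_i\nu_i^T(\psi)-\pi(\psi)\big|=o(R^{-2})$.*

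**Proof.** Write $\nu_i^T-\pi=\sum_{t=1}^T(\nu_i^t-\nu_i^{t-1})$, and symmetrize the $t$th term conditionally on $\mathcal F_{t-1}$. With independent uniform signs $\sigma_i$, this gives

$$\mathsf E\sup_\psi\Big|\sum_i(\nu_i^T-\pi)(\psi)\Big|\le2\sum_{t=1}^T\mathsf E\sup_\psi\Big|\sum_i\sigma_i\nu_i^t(\psi)\Big|. \tag{10}$$

Fix $t$. We bound the $t$th term by coupling all the measures $\nu_i^t$ to a single sample from $\pi$.

*The coupling.* Order the coordinates, and take new independent uniform variables $\omega_j\in[0,1]$, one per coordinate. Put $h_0(j)=1[\omega_j\le p]$. For $i\in V$, define successively $h_i(j)=1[\omega_j\le q_{ij}]$. Here $q_{ij}$ is the $\nu_i^t$-probability that coordinate $j$ equals 1, given that the earlier coordinates agree with $h_i$. Given $\mathcal F_t$, we have $h_0\sim\pi$ and $h_i\sim\nu_i^t$. Let

$$H=\mathsf E\sum_i\|h_i-h_0\|^2=\mathsf E\sum_{i,j}|q_{ij}-p|.$$

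The divergence of Bernoulli($q$) from Bernoulli($p$) has second derivative $1/(q(1-q))$ in $q$, so it is at least $(q-p)^2/(2(p+|q-p|))$. The chain rule for divergence, (8) and Cauchy–Schwarz give

$$H^2\le\mathsf E\sum_{i,j}\frac{(q_{ij}-p)^2}{p+|q_{ij}-p|}\cdot\mathsf E\sum_{i,j}\big(p+|q_{ij}-p|\big)\le2nB\,(2n^2p+H).$$

Since $B\le np$, we obtain $H\le4n\sqrt{npB}$. The signs are independent of the $h_i$, so

$$\mathsf E\sup_{\|y\|^2=2k}\frac1\Delta\Big|\sum_i\sigma_i\langle h_i-h_0,y\rangle\Big|\le\frac{\sqrt{2kH}}\Delta\le4n\Big(\frac B{np}\Big)^{1/4}. \tag{11}$$

*Contraction.* Fix $\psi$, and write

$$z(h_i,y_l)-c=a_l+\langle h_i-h_0,y_l\rangle/\Delta,\qquad a_l=z(h_0,y_l)-c .$$

The number $a_l$ does not depend on $i$. By Chebyshev's inequality, all $|a_l|\le2n^{1/4}$ except with probability $T/\sqrt n$. Hence

$$\Big|\sum_i\sigma_i\nu_i^t(\psi)\Big|\le T\sqrt n+\mathsf E_\omega\sup\Big|\sum_i\sigma_i\,\chi\Big(1-N+\sum_{l=1}^m\chi\Big(\frac{a_l+\langle h_i-h_0,y_l\rangle/\Delta}\kappa\Big)\Big)\Big|,$$

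where the supremum is over all admissible $N,m,y_l$ and all numbers $|a_l|\le2n^{1/4}$. The right side does not depend on $\psi$.

The contraction principle [8, Theorem 4.12] says that if $\chi$ is 1-Lipschitz with $\chi(0)=0$ and $\Theta\subset\mathbb R^n$ is bounded, then

$$\mathsf E_\sigma\sup_{x\in\Theta}\Big|\sum_i\sigma_i\chi(x_i)\Big|\le2\,\mathsf E_\sigma\sup_{x\in\Theta}\Big|\sum_i\sigma_ix_i\Big|.$$

Apply it to the outer $\chi$, separate the constant and the at most $T$ summands, and apply it to the inner $\chi$. Using $\mathsf E|\sum_i\sigma_i|\le\sqrt n$ and (11), we get

$$\mathsf E\sup_\psi\Big|\sum_i\sigma_i\nu_i^t(\psi)\Big|\le3T\sqrt n+\frac{4T}\kappa\Big(2n^{3/4}+4n\Big(\frac B{np}\Big)^{1/4}\Big).$$

So (10) is $O(\kappa^{-1}nT^2(B/np)^{1/4})$. Since $B=R^{6+o(1)}$ and $np\ge R^{41}$, this is at most $nR^{-11/4+o(1)}$. Markov's inequality completes the proof. ◀

**The test neuron.** Let $v_1=\sqrt2\cdot1_S$ and $v_t=1_{S\cup A_{t-1}}$ for $t\ge2$, so that $z_i(t)=z(g_i,v_t)$ and $\|v_t\|^2=2k$. Let $\xi\in\mathbb R^{S\cup V}$ be a standard Gaussian vector independent of the graph, and put

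$$Z_t=\frac{\langle\xi,v_t\rangle}{\lambda\sqrt k}.$$

We write $\Pr^*$ for probability over $\xi$ with the graph fixed. Splitting $\xi$ between $S$ and $V$ gives $Z_1=\sqrt2\,U$ and $Z_t=U+Y_t$ for $t\ge2$. Here $U$ and each $Y_t$ are $N(0,1/\lambda^2)$, and $U$ is independent of the family $(Y_t)$. The correlation of $Y_s$ and $Y_t$ is $|A_{s-1}\cap A_{t-1}|/k$.

For $x\in\mathbb R^T$ and $I\subseteq[T]$, let $Q_{I,N}(x)$ be the $N$th largest of the $x_t$ with $t\in I$, or $-\infty$ if $N>|I|$. Write $z_i=(z_i(t))_{t\le T}$ and $Z=(Z_t)_{t\le T}$.

▶ **Proposition 7** (Test neuron). *Assume (1) and $kp\ge R^{40}$, and let $\beta\ge0$. WHP, simultaneously for all $I\subseteq[T]$, $N\ge1$ and $c\in[0,5]$,*

$$\Pr{}^*\big(Q_{I,N}(Z)\ge c+\delta\big)-R^{-2}\ \le\ \frac{|\{i:Q_{I,N}(z_i)\ge c\}|}n\ \le\ \Pr{}^*\big(Q_{I,N}(Z)\ge c-\delta\big)+R^{-2}.$$

**Proof.** Condition on $\mathcal F_T$. The vectors $v_t$ are now fixed and the rows are independent. Consider the members of $\Psi$ whose vectors are $(v_t)_{t\in I}$ for some $I$ and whose level lies in $\kappa\mathbb Z$. There are $O(2^TT/\kappa)$ of them.

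For each, Hoeffding's inequality gives $|\sum_i\psi(g_i)-\sum_i\nu_i^T(\psi)|\le n^{3/4}$ except with probability $2e^{-2\sqrt n}$. Since $T\le n^{3/40}$, WHP this holds for all of them. By Lemma 6 and (9), the middle quantity in the statement lies, up to an error $o(R^{-2})$, between

$$\pi\big(Q_{I,N}(\tilde z)\ge c+2\kappa\big)\quad\text{and}\quad\pi\big(Q_{I,N}(\tilde z)\ge c-2\kappa\big).$$

Here $\tilde z=(z(g,v_t))_{t\le T}$ for a fresh row $g\sim\pi$.

It remains to replace $\tilde z$ by $Z$. Let $\zeta$ be standard Gaussian in $\mathbb R^T$. For any level $c'$, put $f(x)=\Pr_\zeta(Q_{I,N}(x+\zeta/\lambda^2)\ge c')$. Differentiating the Gaussian density shows that the third derivative of $f$ along a vector $b$ is $O(\lambda^6\|b\|^3)$, with an absolute constant.

Let $b_j=(v_t(j))_{t\le T}/(\lambda\sqrt k)$. Then

$$\tilde z=\sum_j\frac{g(j)-p}{\sqrt{p(1-p)}}\,b_j,\qquad Z=\sum_j\xi(j)\,b_j,\qquad\|b_j\|^2\le\frac{2T}k,\qquad\sum_j\|b_j\|^2\le2T.$$

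The random coefficients in the two sums have mean 0, variance 1 and third absolute moments $O(p^{-1/2})$. Exchanging them one at a time and using Taylor's theorem gives

$$|\mathsf Ef(\tilde z)-\mathsf Ef(Z)|=O\big(\lambda^6T^{3/2}/\sqrt{kp}\big)=o(R^{-2}).$$

Finally, $\|\zeta/\lambda^2\|_\infty\le\kappa$ except with probability $2Te^{-L^{3/2}/8}=o(R^{-2})$. Adding the noise and removing it therefore shift the level by at most $\kappa$ each. The total shift is at most $4\kappa=\delta$. ◀

## 5 The Exact Exponent of the Support

We need one more lemma. It says that if a test neuron rarely crosses a level many times, then it rarely crosses that level at all. Neither the number of rounds nor their correlations enter the bound.

▶ **Lemma 8** (Many spikes and one spike). *Fix $\gamma\ge0$ and a positive sequence $\eta_n\to0$. Let $(Y_t)_{t\in I}$ be any finite centered Gaussian family with variances $1/\lambda^2$, and let $U\sim N(0,1/\lambda^2)$ be independent of it. Let $\sqrt2-\eta_n\le c\le5$ and $1\le N\le R^{\gamma+\eta_n}$. If*

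$$\Pr\big(U+Y_t\ge c+\eta_n\text{ for at least }N\text{ indices }t\big)\le3/R, \tag{12}$$

*then, uniformly over these choices,*

$$\Pr\big(U+\max_tY_t\ge c\big)\le R^{-\rho(\theta+\gamma)+o(1)}.$$

**Proof.** Fix $u\in[0,1]$ and put $a=c-u$. We bound $\Pr(\max_tY_t\ge a)$ by revealing the family gradually.

Let $(Y_t(r))_{t\in I}$, $0\le r\le1$, be a multidimensional Brownian motion with $Y_t(1)=Y_t$. Let $J=\lceil\lambda\rceil$, and take equally spaced numbers

$$1=x_0\ge x_1\ge\dots\ge x_J=\max\{u,\sqrt2-1\}.$$

Put $a_j=c-x_j$ and $r_j=(a_j/a)^2$. The $r_j$ are nondecreasing, at most 1, and bounded below by a positive constant.

Let $G$ be the event that some index $t$ satisfies, for every $j$,

$$Y_t(r_j)\ge r_ja-1/\lambda\qquad\text{and}\qquad Y_t(1)-Y_t(r_j)\ge(1-r_j)a-1/\lambda. \tag{13}$$

The bridges $Y_t(r)-rY_t(1)$ are independent of the vector of endpoints. A standard Brownian bridge leaves $[-1,1]$ with probability at most $2e^{-2}<1/2$. Applying this to the first index with $Y_t\ge a$, we obtain

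$$\Pr(\max_tY_t\ge a)\le2\Pr(G).$$

Let $\Lambda_j$ be the set of indices satisfying the first inequality of (13) for a given $j$. Let $H_0$ be the sure event, and for $j\ge1$ let $H_j$ be the event $|\Lambda_j|\ge N$.

By Brownian scaling, for $j\ge1$, $\Pr(H_j)$ equals the probability that at least $N$ indices have $Y_t\ge a_j-1/(\lambda\sqrt{r_j})$. If this happens and also $U\ge x_j+\eta_n+1/(\lambda\sqrt{r_j})$, then the event in (12) occurs. By independence,

$$\Pr(H_j)\le R^{x_j^2-1+o(1)}. \tag{14}$$

This also holds for $j=0$, since $x_0=1$.

If $H_J$ fails, there is a $j\ge1$ for which $H_{j-1}$ holds and $H_j$ fails. These two events and the set $\Lambda_j$ are determined by time $r_j$. On $G$, one of the fewer than $N$ members of $\Lambda_j$ must satisfy the second inequality of (13). Its increment is independent of the past and has variance $(1-r_j)/\lambda^2$. The exponential Markov inequality with parameter $\lambda^2a$ bounds the probability for each member by

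$$e^{\lambda a}R^{-(1-r_j)a^2}=R^{-(a^2-a_j^2)+o(1)}.$$

Combining this with (14) and $x_{j-1}=x_j+o(1)$ gives

$$\Pr(G)\le R^{o(1)}\Big(R^{x_J^2-1}+\sum_{j=1}^JR^{x_j^2-1+\gamma-(a^2-a_j^2)}\Big).$$

Since $x_j\ge u$ and $c\ge\sqrt2-\eta_n$,

$$a^2-a_j^2=(x_j-u)(2c-u-x_j)\ge(\sqrt2-u)^2-(\sqrt2-x_j)^2-o(1).$$

The convex function $x^2+(\sqrt2-x)^2-1$ equals $\theta$ at both ends of $[\sqrt2-1,1]$, so it is at most $\theta$ at every $x_j$. Also $x_J^2\le u^2+\theta$ and $J=R^{o(1)}$. Hence

$$\Pr(\max_tY_t\ge c-u)\le R^{o(1)}\Big(R^{u^2+\theta-1}+\min\big\{1,\,R^{\theta+\gamma-(\sqrt2-u)^2}\big\}\Big).$$

The lemma follows from (4) and (5), because $\rho(\theta+\gamma)\le\rho(\theta)=1-\theta$. ◀

▶ **Theorem 9** (Exact exponent in dense areas). *Assume (1) and $kp\ge R^{40}$, and fix $\gamma\ge0$.*

1. *If $\beta\ge\beta_*R^{-\gamma}$, then WHP $|A^*|\le nR^{-\rho(\theta+\gamma)+o(1)}$.*
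2. *If $0\le\beta\le\beta_*R^{-\gamma}$ and $\beta=o(\beta_*)$, then WHP $|A^*|\ge nR^{-\rho(\theta+\gamma)-o(1)}$. If moreover $\gamma>2\sqrt2-1$, then WHP $|A^*|=(1-o(1))n$.*

**Proof.** We work on the events of Lemma 1 and Proposition 7.

**Part 1.** For $\gamma\ge2$ the bound is trivial, so let $\gamma<2$. Then $n\le kT/(41w^2R^\gamma)$, and by Lemma 4 it suffices to bound $|A_{\le T}|$.

A first-timer in a round with $C_t>4$ has $\max_{t\le T}z_i(t)\ge4$. By Proposition 7, there are at most $n(TR^{-(4-\delta)^2/2}+R^{-2})=o(k)$ such neurons.

The remaining rounds after the first are covered by $O(1/\delta)$ classes

$$I=\{2\le t\le T:\ c\le C_t<c+\delta\},\qquad c\in\delta\mathbb Z,\quad\sqrt2-o(1)\le c\le4 .$$

Fix a nonempty class and put $N=\lceil5wR^\gamma\rceil+1$. By Lemma 2(1), a neuron with $Q_{I,N}(z_i)\ge c+2\delta$ fires in at least $N$ rounds of $I$. Its bonus in the last round of $I$ is therefore at least $5w$. That round has threshold at most $w$, so by Lemma 2(2) there are at most $2k$ such neurons. The lower bound in Proposition 7 gives

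$$\Pr{}^*\big(Q_{I,N}(Z)\ge c+3\delta\big)\le3/R .$$

Lemma 8, applied at level $c-\delta$, now gives

$$\Pr{}^*\big(\max_{t\in I}Z_t\ge c-\delta\big)\le R^{-\rho(\theta+\gamma)+o(1)}.$$

A first-timer in a round of $I$ has $\max_{t\in I}z_i(t)\ge c$. By the upper bound in Proposition 7, there are at most $nR^{-\rho(\theta+\gamma)+o(1)}$ of them. Summing over the $R^{o(1)}$ classes and adding $|A_1|=k$ proves part 1.

**Part 2.** We may assume $\gamma\le2$, since replacing a larger $\gamma$ by 2 preserves the hypothesis and leaves the conclusion unchanged. Fix $0<\tau<\theta+\gamma$ and let $T'=\lfloor R^\tau\rfloor\le T$. Fix $\eta\in(0,1/100)$ so small that

$$a=\sqrt2-1-4\eta\quad\text{satisfies}\quad a^2>\tau-\gamma .$$

Let $b=\max\{\beta/\beta_*,R^{-2}\}$ and $N=\lfloor\eta/(6b)\rfloor$. Then $N\to\infty$ and $N\ge R^{\gamma-o(1)}$.

A neuron with at most $N$ earlier spikes has bonus at most $(e^{\beta N}-1)/\beta_*\le\eta/3$. If it fires in a round $t\ge2$, then (6) gives

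$$z_i(t)\ge\min\{C_t-\eta,\ 5\}. \tag{15}$$

Put $c=\sqrt2-2\eta$. By (15) and Lemma 2(1), and by Lemma 1(2) for round 1, each of the first $N$ spikes of any neuron $i$ occurs in a round with $z_i(t)\ge c$.

▶ **Claim.** *For $2\le t\le T'$ we have $C_t<\sqrt2+2\eta$, and $|A_s\cap A_t|\le k/L$ for all $s<t$.*

We use induction on $t$. By the induction hypothesis, which is vacuous for $t=2$, the variables $Y_2,\dots,Y_t$ have pairwise correlations at most $1/L$.

*Few neurons have fired often.* Let $K$ be the set of neurons with at least $N$ spikes in rounds $1,\dots,t$. Each has $Q_{[t],N}(z_i)\ge c$. If $Q_{[t],N}(Z)\ge c-\delta$, then either $U\ge1+\eta$, or at least $N-1$ of $Y_2,\dots,Y_t$ reach $a$.

Fix an integer $r$. The sum of any $r$ of these variables has variance at most $r(1+r/L)/\lambda^2$, so all $r$ reach $a$ with probability at most $R^{-ra^2+o(1)}$. Markov's inequality for the number of such ordered $r$-tuples bounds the probability of the second alternative by

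$$\Big(\frac{T'}{N-r}\Big)^rR^{-ra^2+o(1)}\le R^{r(\tau-\gamma-a^2)+o(1)}.$$

For a large enough constant $r$, this is at most $R^{-2}$. Proposition 7 then gives

$$|K|\le n\big(R^{-(1+\eta)^2}+2R^{-2}\big)\le3kR^{-2\eta}.$$

*The overlaps are small.* Let $s<t$. Every $i\in(A_s\cap A_t)\setminus K$ has $\min\{z_i(s),z_i(t)\}\ge c$. The correlation of $Z_s$ and $Z_t$ is $1/\sqrt2$ if $s=1$, and at most $(1+1/L)/2$ otherwise. So $Z_s+Z_t$ has variance at most $7/\lambda^2$, and

$$\Pr{}^*\big(\min\{Z_s,Z_t\}\ge c-\delta\big)\le R^{-4(c-\delta)^2/7}\le R^{-1.1}.$$

By Proposition 7, $|A_s\cap A_t|\le3kR^{-2\eta}+2kR^{-0.1}\le k/L$.

*The threshold is low.* If $C_t\ge\sqrt2+2\eta$, then by (15) the $k-o(k)$ members of $A_t\setminus K$ all have $z_i(t)\ge\sqrt2+\eta$. But Proposition 7 allows only $n(R^{-(\sqrt2+\eta-\delta)^2/2}+R^{-2})=o(k)$ such neurons. This proves the claim.

By the claim and Lemma 2(1), every neuron with $\max_{2\le t\le T'}z_i(t)\ge\sqrt2+3\eta$ lies in $A^*$. With $M=\max_{2\le t\le T'}Y_t$, Proposition 7 gives

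$$|A^*|/n\ \ge\ \Pr{}^*\big(U+M\ge\sqrt2+4\eta\big)-R^{-2}. \tag{16}$$

Slepian's inequality [17] says that raising the covariances of a centered Gaussian vector, with the variances fixed, makes its maximum stochastically smaller. So $M$ stochastically dominates

$$L^{-1/2}Y_0'+(1-1/L)^{1/2}\max_{2\le t\le T'}Y'_t,$$

where the $Y_t'$ are independent $N(0,1/\lambda^2)$ variables. For every fixed $y\ge0$ it follows that

$$\Pr{}^*(M\ge y)\ge R^{-(y^2-\tau)_+-o(1)},$$

and that $\Pr^*(M\ge y)=1-o(1)$ if $y^2<\tau$.

Let $u$ attain the minimum in (5). Requiring $U\ge u+4\eta$ and $M\ge\sqrt2-u$ in (16), and using $\rho\le1$, gives

$$|A^*|\ge nR^{-\rho(\tau)-O(\eta)-o(1)}.$$

Let $\eta\to0$ and then $\tau\to\theta+\gamma$ to obtain the first assertion of part 2.

If $\gamma>2\sqrt2-1=2-\theta$, choose $\tau>2$, and choose $\eta$ so that also $(\sqrt2+5\eta)^2<\tau$. With $\Pr^*$-probability $1-o(1)$ we have $U\ge-\eta$ and $M\ge\sqrt2+5\eta$. Then (16) gives $|A^*|=(1-o(1))n$. ◀

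## 6 Discussion and open questions

The first open question of [13] asks whether the support passes from $k+o(k)$ to $\omega(k)$ as plasticity decreases. For dense areas, Theorem 9 describes the range $\beta=o(\beta_*)$. The support there is at least $kR^{\theta-o(1)}$. Up to factors $R^{o(1)}$, it grows in inverse proportion to $\beta$ until it reaches $\sqrt{nk}$, and it fills the area at $\beta=\beta_*R^{-(2\sqrt2-1)}$. These statements are asymptotic, and we draw no numerical conclusions for biological parameter values. Several questions remain.

1. **Sparse areas.** Does Theorem 9 hold under (1) alone? Density enters only through Proposition 7. For $k=\sqrt n$ we have proved only the upper bound of Theorem 5.
2. **Few synapses.** What replaces $\theta$ and $\rho$ when $kp=O(\ln n)$, where the Gaussian tail estimate fails?
3. **The final pattern.** We have counted the neurons that ever fire. At polynomially small plasticity, do the caps eventually become constant, or can cycles survive?
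4. **Fading weights.** Our upper bounds use the fact that a neuron keeps its bonus between rare wins. How fast may the weights decay before the support fills the area?
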